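# The Li–Pong Stepsize Rule for Tame Non-Convex Three-Operator Splitting: A Convergence Criterion Without Descent and Two Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for the non-convex Douglas–Rachford, Davis–Yin and parameterized three-operator splitting algorithms require a small stepsize. In computations, these algorithms start with a large stepsize, which is reduced only when an iterate is too large or two successive iterates differ by more than $c/t$. We analyze the runs in which the stepsize stays large. The problem is posed in $\mathbb R^n$, two of its three terms have Lipschitz gradients, and all three are semialgebraic or, more generally, definable in a polynomially bounded o-minimal structure. We prove that such a run converges unless, arbitrarily close to each cluster point, the stationary set contains a curve that is null for an explicit quadratic form. No descent property is used. For data-fitting problems with a ridge term, including rank-constrained matrix completion, it follows that these runs converge for almost all data, from every initial point, and for every final stepsize with at most one exception. Semialgebraic examples show that null curves can cause non-convergence from an open set of initial points, and that the criterion fails if $c/t$ is replaced by $c/t^a$ for any fixed $a<1$.

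**Keywords.** Low-rank matrix recovery; Non-convex minimization; O-minimal structure; Stepsize rule; Three-operator splitting algorithm.

## 1. Introduction

We study splitting algorithms for the problem

$$\min_{x\in\mathbb R^n} F(x)+G(x)+H(x), \tag{1.1}$$

where $F$ and $H$ have Lipschitz continuous gradients and $G$ is proper and lower semi-continuous. None of the functions is assumed to be convex. In typical applications, $F$ measures the fit to data and $G$ imposes sparsity or low rank.

For $H=0$, Li and Pong [1] proved the convergence of the Douglas–Rachford algorithm for stepsizes $\gamma$ below a computable threshold $\gamma_0$. Themelis and Patrinos [2] obtained tight stepsize ranges and an adaptive variant that enforces the decrease of an envelope. For three terms, Bian and Zhang [3] analyzed the algorithm of Davis and Yin [4]. The parameterized algorithms of [5, 6] were carried over to non-convex problems by Bian and Zhang [7] for two terms, and by Miao, Tang and Wang [8] for three. These proofs follow the pattern of [9]: a small stepsize makes an energy function decrease, and the Kurdyka–Łojasiewicz (KL) inequality turns this decrease into convergence. More recently, Atenas [10] applied this pattern to a damped Davis–Yin iteration, and Atenas and Solodov [11] proved subsequential convergence without smoothness for vanishing stepsizes.

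The experiments in [1, 3, 8] start from much larger stepsizes: $60\gamma_0$ in [8], and up to $10^6\gamma_0$ in [3]. They use a rule of Li and Pong, which reduces $\gamma$ only when the iterates $y^t$ violate one of the inequalities

$$\|y^{t+1}-y^t\|\le \frac ct,\qquad \|y^{t+1}\|\le R. \tag{1.2}$$

In [8, Section 4.1], the rule is justified by the assertion that $\gamma$ eventually falls below $\gamma_0$. However, nothing forces this to happen. If it does not, then (1.2) holds for all large $t$ and every cluster point is stationary, as observed in [1]. This gives convergence when the stationary points are isolated.

To the best of our knowledge, the general case has remained open. A summable threshold would give convergence trivially, but $c/t$ is not summable. The energy estimates allow an increase $p_t$ of order $t^{-2}$ at each step. The KL framework for non-descent methods in [12] requires $\sum_k(\sum_{t\ge k}p_t)^\mu<\infty$ for some $\mu\in(0,1)$, which fails for such errors.

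We show that the rule gives convergence for a geometric reason, and we identify the obstruction. For the Douglas–Rachford algorithm, the obstruction is a curve $\sigma$ of stationary points with

$$\|\sigma'\|\equiv\gamma\|(\nabla F\circ\sigma)'\|.$$

We call it a *null curve*; the general case is in Definition 3.1. For tame problems, which include all semialgebraic ones, we prove the following.

1. A run whose stepsize stays large converges as soon as one cluster point has a neighborhood without null curves (Theorems 3.1 and 3.2). There is no upper bound on the stepsize, and $G$ need not be continuous or prox-regular.
2. Data-fitting problems with a ridge term have no null curves for almost all data, at every stepsize with at most one exception (Theorem 4.1). Their stationary points need not be isolated. Several cases with arbitrary data are also covered (Theorem 4.2 and Corollary 4.1).
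3. The rule can fail. For every $\gamma>1$ there is a semialgebraic problem, with $F$ half the squared distance to a subspace, on which an open set of runs satisfies (1.2) and circles the global minimizers forever (Theorem 4.3).
4. The exponent chosen by Li and Pong is the smallest one for which statement 1 holds on all tame problems (Theorem 4.4).

The proof shows that, near the stationary set, the steps are almost transversal to its strata. The drift along the strata is therefore smaller than the steps by a power of $t$, and any such gain makes $1/t$ summable. We use three known ideas. The first is the gradient identity for splitting envelopes [13, 14]. The second is the genericity of Thom's $a_f$ condition [15]. The third is the use of nested neighborhoods of strata, as in the analyses by Lai and Song [16] and by Chzhen and Schechtman [17] of the subgradient method with stepsizes of order $1/t$. Those analyses recover approximate descent along strata. Here the stepsize is constant and the underlying metric can be indefinite, so even approximate descent can fail.

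Section 2 collects the facts on tame sets that we need. Section 3 states the algorithm and proves the criterion. Section 4 contains the applications and counterexamples, and Section 5 concludes.

## 2. Preliminaries

We use the Euclidean inner product and norm, which for matrices is the Frobenius norm. We set $\operatorname{dist}(x,\emptyset)=+\infty$, $\operatorname{sgn}d=d/\|d\|$ for $d\ne0$, and $\operatorname{sgn}0=0$. The indicator function of a set $D$ is denoted by $I_D$.

**Definition 2.1.** Let $g:\mathbb R^n\to(-\infty,+\infty]$ be proper. For $x\in\operatorname{dom}g$, the Fréchet subdifferential $\hat\partial g(x)$ consists of all $u$ such that
$$g(x')\ge g(x)+\langle u,x'-x\rangle+o(\|x'-x\|).$$
The point $x$ is *stationary* if $0\in\hat\partial g(x)$. The proximal mapping, which may be set-valued, is
$$\operatorname{prox}_{\gamma g}(x)=\arg\min_u\Big\{g(u)+\frac1{2\gamma}\|u-x\|^2\Big\}.$$

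**Definition 2.2.** ([18, 19]) Fix a polynomially bounded o-minimal structure on the real field, such as the semialgebraic sets or the globally subanalytic sets. A set is *tame* if it belongs to this structure, and a map is tame if its graph is.

Sets and maps defined by first-order formulas from tame ones are tame. This applies to closures, derivatives, subdifferentials and proximal mappings. We use cell decomposition, the elementary properties of dimension, and the following facts.

**Lemma 2.1.** ([18, 19])

(i) *A tame function on an interval is, outside a finite set, piecewise $C^1$ and piecewise constant or strictly monotone.*

(ii) *A tame family of nonempty sets has a tame selection.*

(iii) *Let $g$ be a tame map on a set $X$ with $\dim X\le k$. After removing a closed tame set of dimension less than $k$, the set $X$ is empty or a $k$-dimensional $C^2$ submanifold on which $g$ is $C^2$. Taking closures does not increase dimension.*

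(iv) *If $K:(0,1)\to\mathbb R$ is tame, then there is $N$ such that $|K(\delta)|\le\delta^{-N}$ for all small $\delta$.*

(v) (Łojasiewicz inequality) *Let $g_1,g_2$ be continuous tame functions on a compact set, with $g_1^{-1}(0)\subseteq g_2^{-1}(0)$. Then $|g_2|\le C|g_1|^\theta$ for some $C>0$ and $\theta\in(0,1]$.*

The next two lemmas are also standard. We include their short proofs.

**Lemma 2.2.** *Suppose that a curve $y$ and the function $g\circ y$ are differentiable at $s$, and that $u\in\hat\partial g(y(s))$. Then $(g\circ y)'(s)=\langle u,y'(s)\rangle$. Consequently, a tame function takes finitely many values on its stationary set.*

*Proof.* For the first assertion, apply Definition 2.1 to $y(s+h)$ and let $h\to0$ from both sides. If the second failed, the stationary values would contain an interval. Lemma 2.1(ii) would then give a tame curve of stationary points with $g(y(s))=s$, contradicting the first assertion. □

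**Lemma 2.3.** *Let $I$ be an open interval and let $g:I\times(0,\varepsilon_0)\to\mathbb R^m$ be tame. Suppose that $g(s,\varepsilon)\to0$ as $\varepsilon\to0$ for every $s$. Then, for all but finitely many $s$, the derivative $\partial_sg(s,\varepsilon)$ exists for small $\varepsilon$ and tends to $0$.*

*Proof.* We may take $m=1$. The set where $g$ is not $C^1$ has dimension at most one. Thus, for all but finitely many $s$, the derivative exists for small $\varepsilon$ and has a limit in $[-\infty,+\infty]$. Suppose that this limit is nonzero for infinitely many $s$. Up to a change of sign, it is then positive on an interval. By Lemma 2.1(i) and (ii), there is a rectangle $[s_1,s_2]\times(0,\varepsilon_1)$, with $s_1<s_2$, on which $g$ is $C^1$ and $\partial_sg\ge c_1>0$. Hence $g(s_2,\varepsilon)-g(s_1,\varepsilon)\ge c_1(s_2-s_1)$, which is impossible as $\varepsilon\to0$. □

## 3. Main Algorithm and Convergence Analysis

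### 3.1. Parameterized splitting with the Li–Pong rule

The iteration below is that of [8]. For $\alpha=2$ it is the Davis–Yin algorithm, and if also $H=0$ it is the Douglas–Rachford algorithm.

---

**Algorithm 1.** Parameterized three-operator splitting with the Li–Pong rule.

1. Choose $\alpha\in(1,2]$, $\gamma>\gamma_0>0$, $\tau\in(0,1)$, $c,R>0$ and $x^0\in\mathbb R^n$.
2. For $t=0,1,\dots$, compute
$$\begin{cases}
y^{t+1}\in\operatorname{prox}_{\gamma F}(x^t),\\
z^{t+1}\in\operatorname{prox}_{\gamma G}\big(\alpha y^{t+1}-\gamma\nabla H(y^{t+1})-x^t\big),\\
x^{t+1}=x^t+z^{t+1}-y^{t+1}.
\end{cases}\tag{3.1}$$
If $t\ge1$ and (1.2) is violated, replace $\gamma$ by $\max\{\tau\gamma,\gamma_0\}$.

---

The stepsize changes finitely often, and from now on $\gamma$ denotes its final value. If $\gamma=\gamma_0$ and $\gamma_0$ is small enough, the results of [1, 3, 7, 8] apply under their respective hypotheses. We treat the other case, $\gamma>\gamma_0$, and call such a run a *large-step run*. It satisfies (1.2) for all large $t$.

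**Assumption 3.1.**

(A1) $F$ and $H$ are tame and have Lipschitz continuous gradients.

(A2) $G$ is tame, proper and lower semi-continuous.

Our statements concern any sequence satisfying (3.1), however ties are broken. Define
$$f=F+H+\frac{2-\alpha}{2\gamma}\|\cdot\|^2$$
and
$$P(y)=y+\gamma\nabla F(y),\qquad Q(y)=y-\gamma\nabla f(y)=(\alpha-1)y-\gamma\nabla F(y)-\gamma\nabla H(y).$$
Let $L_0\ge1$ be a Lipschitz constant of both $P$ and $Q$, and put
$$\Gamma=\{(y,z):z\in\operatorname{prox}_{\gamma G}(Q(y))\},\qquad \mathcal S=\{y:(y,y)\in\Gamma\}.$$
The optimality condition of the first subproblem is $x^t=P(y^{t+1})$. Hence, once the stepsize is constant,

$$(y^t,z^t)\in\Gamma,\qquad P(y^{t+1})-P(y^t)=z^t-y^t=:d^t. \tag{3.2}$$

The optimality condition of the second subproblem is

$$-\nabla f(y)-\frac{z-y}{\gamma}\in\hat\partial G(z)\qquad\text{for }(y,z)\in\Gamma. \tag{3.3}$$

In particular, every point of $\mathcal S$ is stationary for $f+G$.

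**Definition 3.1.** A *null curve* is a $C^1$ curve $\sigma:(0,1)\to\mathcal S$, with nowhere vanishing derivative, such that $P\circ\sigma$ and $Q\circ\sigma$ are $C^1$ and
$$\langle(P\circ\sigma)',(Q\circ\sigma)'\rangle\equiv0.$$

**Remark 3.1.** (i) For $\alpha=2$ and $H=0$, this inner product equals $\|\sigma'\|^2-\gamma^2\|(\nabla F\circ\sigma)'\|^2$. So there are no null curves if $\nabla F$ is $L$-Lipschitz and $\gamma L<1$.

(ii) For $\alpha<2$, the function $f+G$ differs from the objective of (1.1) by a quadratic term; see [7] and [8, Theorem 3.2]. We compensate for this term in Section 4.

### 3.2. Convergence analysis

For $(y,z)\in\Gamma$, define
$$E(y,z)=f(y)+G(z)+\langle\nabla f(y),z-y\rangle+\frac1{2\gamma}\|z-y\|^2.$$
This is the forward-backward envelope [13]. It need not decrease along the iterates, and we use only its derivative.

**Lemma 3.1.** *Under Assumption 3.1, the set $\Gamma$ is closed and $E$ is continuous on it. Along a curve in $\Gamma$, wherever $y$, $z$, $G(z)$ and $\nabla f(y)$ are differentiable,*

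$$E'=-\frac1\gamma\langle z-y,(Q\circ y)'\rangle. \tag{3.4}$$

*Proof.* Let $(y_j,z_j)\in\Gamma$ tend to $(y,z)$. For every $v$,
$$G(z_j)+\frac1{2\gamma}\|z_j-Q(y_j)\|^2\le G(v)+\frac1{2\gamma}\|v-Q(y_j)\|^2.$$
Lower semi-continuity gives $(y,z)\in\Gamma$, and the choice $v=z$ gives $G(z_j)\to G(z)$.

Now write $u=\nabla f(y)$ and $d=z-y$. By (3.3) and Lemma 2.2,
$$E'=\langle u,y'\rangle-\langle u+d/\gamma,z'\rangle+\langle u',d\rangle+\langle u+d/\gamma,z'-y'\rangle=-\frac1\gamma\langle d,y'-\gamma u'\rangle.\qquad\square$$

To describe the directions of short steps, set
$$\mathcal W=\operatorname{cl}\{(y,\|z-y\|,\operatorname{sgn}(z-y)):(y,z)\in\Gamma\},\qquad \mathcal N(\sigma)=\{\nu:(\sigma,0,\nu)\in\mathcal W\}.$$
Since $\Gamma$ is closed, $\mathcal N(\sigma)\ne\emptyset$ exactly when $\sigma\in\mathcal S$. The next lemma adapts the usual wing argument for Thom's condition (compare [15]).

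**Lemma 3.2.** (Directions of short steps) *Let Assumption 3.1 hold. Let $\sigma$ and $\nu$ be tame maps on an open interval $I$ with $\nu(s)\in\mathcal N(\sigma(s))$. Then $\langle\nu(s),(Q\circ\sigma)'(s)\rangle=0$ for all but finitely many $s$.*

*Proof.* The exceptional set is tame, so it suffices to show that it contains no interval. We may therefore shrink $I$ freely. By Lemma 2.2, we may assume that $E(\sigma(s),\sigma(s))=(f+G)(\sigma(s))$ is a constant $E_0$.

Lemma 2.1(ii) gives a tame family $(y,z)(s,\varepsilon)\in\Gamma$ such that

$$y\to\sigma(s),\qquad z\to\sigma(s),\qquad \operatorname{sgn}(z-y)\to\nu(s)\qquad(\varepsilon\to0). \tag{3.5}$$

By Lemma 3.1, $e(s,\varepsilon)=E(y,z)-E_0$ tends to $0$. For each $s$, the function $e(s,\cdot)$ is, near $0$, either identically zero or continuous and strictly monotone. Shrink $I$ so that the same alternative (zero, increasing or decreasing) holds for all $s$. In the last two cases, use $|e|$ as the parameter in place of $\varepsilon$. After shrinking $I$ again, we have a tame family on a rectangle $I\times(0,\varepsilon_0)$ that satisfies (3.5) and for which $e$ does not depend on $s$.

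For all but finitely many $s$, the maps required in Lemma 3.1 are differentiable at $(s,\varepsilon)$ for small $\varepsilon$. Thus (3.4) yields
$$\langle\operatorname{sgn}(z-y),\partial_sQ(y)\rangle=0.$$
Let $\varepsilon\to0$, using (3.5) and applying Lemma 2.3 to $Q(y(s,\varepsilon))-Q(\sigma(s))$. □

In the next two lemmas, Assumption 3.1 holds and $B$ is a closed ball of positive radius, centered at a point of $\mathcal S$, that contains no null curve.

**Lemma 3.3.** (Stratification) *There are compact tame sets*
$$\mathcal S\cap B=X_n\supseteq X_{n-1}\supseteq\dots\supseteq X_{-1}=\emptyset$$
*and $N\ge1$ with the following property for all small $\delta>0$ and all $0\le k\le n$. If $\sigma,\tilde\sigma\in X_k$ have distance at least $\delta/2$ from $X_{k-1}$ and $\|\tilde\sigma-\sigma\|\le\delta^N$, then*

$$|\langle Q(\tilde\sigma)-Q(\sigma),P(\tilde\sigma)-P(\sigma)\rangle|\ge\delta^N\|\tilde\sigma-\sigma\|^2, \tag{3.6}$$

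$$|\langle Q(\tilde\sigma)-Q(\sigma),\nu\rangle|\le\delta^{-N}\|\tilde\sigma-\sigma\|^2\qquad\text{for all }\nu\in\mathcal N(\sigma). \tag{3.7}$$

*Proof.* Suppose that $X_k$ has been constructed, with $\dim X_k\le k$ and $k\ge1$. By Lemma 2.1(iii), there is a closed tame set $Y_0\subseteq X_k$ of dimension less than $k$ such that $\Sigma=X_k\setminus Y_0$ is empty or a $k$-dimensional $C^2$ manifold on which $P$ and $Q$ are $C^2$. Write $DP$ and $DQ$ for the derivatives along $\Sigma$, and define
$$Y_1=\{\sigma\in\Sigma:\langle DP(\sigma)v,DQ(\sigma)v\rangle=0\text{ for some nonzero }v\in T_\sigma\Sigma\},$$
$$Y_2=\{\sigma\in\Sigma:\langle\nu,DQ(\sigma)v\rangle\ne0\text{ for some }v\in T_\sigma\Sigma,\ \nu\in\mathcal N(\sigma)\}.$$

If $\dim Y_1=k$, then Lemma 2.1(ii) and (iii) give a continuous field of such vectors $v$ on a nonempty open subset of $\Sigma$. An integral curve of this field is a null curve in $B$, a contradiction.

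If $\dim Y_2=k$, we obtain in the same way a continuous tame selection $\nu(\sigma)$ on a nonempty open subset of $\Sigma$. Take a point of this subset and a tangent vector $v$ with $\langle\nu,DQv\rangle\ne0$. Along a short tame $C^1$ curve in $\Sigma$ through this point with velocity $v$, the inner product in Lemma 3.2 does not vanish. This is again a contradiction.

Therefore $X_{k-1}=\operatorname{cl}(Y_0\cup Y_1\cup Y_2)$ has dimension less than $k$. The construction ends with a finite set $X_0$, for which the assertion is trivial.

Now fix $k\ge1$ and $\delta>0$. The set $\{\sigma\in X_k:\operatorname{dist}(\sigma,X_{k-1})\ge\delta/2\}$ is a compact subset of $\Sigma\setminus(Y_1\cup Y_2)$. Over this set, $|\langle DPv,DQv\rangle|$ is bounded away from zero on unit tangent vectors, and $\mathcal N(\sigma)$ is orthogonal to the range of $DQ(\sigma)$. Taylor's formula in finitely many charts shows that the assertion holds with $\delta^{-N}$ replaced by some finite $K\ge1$, and $\delta^N$ by $1/K$. Every larger $K$ also works. The infimum of the admissible $K$ is a tame function of $\delta$, so Lemma 2.1(iv) completes the proof. □

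An *$(\varepsilon,\Lambda)$-segment* is a finite sequence of pairs $(y^t,z^t)\in\Gamma$ with $y^t\in B$, in which consecutive terms satisfy (3.2) and
$$\|y^{t+1}-y^t\|\le\varepsilon,\qquad \|d^t\|\le\varepsilon,\qquad \sum_t\|d^t\|\le\Lambda.$$
Its diameter, and its distance to a set, refer to the points $y^t$. The following lemma is the main estimate.

**Lemma 3.4.** (Long segments have small diameter) *There is $m\ge1$ such that, for all small $\delta>0$, every $(\delta^m,1/\delta)$-segment has diameter at most $\delta$.*

*Proof.* Apply Lemma 2.1(v) on the compact set $\{(y,\ell,\nu)\in\mathcal W:y\in B,\ \ell\le1\}$. We obtain $C>0$ and $\theta\in(0,1]$ such that, on this set,

$$\operatorname{dist}(y,X_n)\le C\ell^\theta,\qquad \operatorname{dist}((y,\nu),\mathcal N_k)\le C(\ell+\operatorname{dist}(y,X_k))^\theta \tag{3.8}$$

for every nonempty $X_k$, where $\mathcal N_k=\{(\sigma,\nu):\sigma\in X_k,\ \nu\in\mathcal N(\sigma)\}$. We prove the following statement for $k=n,n-1,\dots,-1$.

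> $(\mathrm C_k)$ There is $m_k\ge1$ such that, for small $\delta$, every $(\delta^{m_k},1/\delta)$-segment at distance greater than $\delta$ from $X_k$ has diameter at most $\delta$.

The lemma is $(\mathrm C_{-1})$. Statement $(\mathrm C_n)$ holds with $m_n=2/\theta$, because by (3.8) no such segment exists.

Assume $(\mathrm C_k)$ for some $k\ge0$, and set
$$r=\delta^{2N+3},\qquad \rho=r^{3/\theta},\qquad m_{k-1}=\frac{3(2N+3)}{\theta}\,m_k.$$
Consider a $(\delta^{m_{k-1}},1/\delta)$-segment at distance greater than $\delta$ from $X_{k-1}$. It is also a $(\rho^{m_k},1/\rho)$-segment. All inequalities below hold for sufficiently small $\delta$.

*Step 1: confinement near $X_k$.* By $(\mathrm C_k)$, each subsegment at distance greater than $\rho$ from $X_k$ has diameter at most $\rho$. If the whole segment is of this kind, we are done. Otherwise, each maximal such subsegment is adjacent to a point within $\rho$ of $X_k$. Since the steps are at most $\rho$, every $y^t$ is within $3\rho$ of $X_k$.

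As $C(4\rho)^\theta\le r^2$, inequality (3.8) provides $(\sigma^t,\nu^t)\in\mathcal N_k$ with

$$\|y^t-\sigma^t\|\le r^2,\qquad \|\operatorname{sgn}d^t-\nu^t\|\le r^2. \tag{3.9}$$

It follows that $\operatorname{dist}(\sigma^t,X_{k-1})\ge\delta/2$ and $\|\sigma^{t+1}-\sigma^t\|\le3r^2\le r$.

*Step 2: the length needed to move a distance $r$.* Fix an index $i$, and suppose that there is a first $j>i$ with $\|\sigma^j-\sigma^i\|\ge r$. The points $\sigma^i,\dots,\sigma^j$ lie within $2r$ of $\sigma^i$, so their mutual distances are at most $4r\le\delta^N$. Put $v=Q(\sigma^j)-Q(\sigma^i)$, so that $\|v\|\le2L_0r$.

For $i\le t<j$, apply (3.7) at $\sigma^t$ twice, with $\tilde\sigma=\sigma^j$ and $\tilde\sigma=\sigma^i$. This gives $|\langle v,\nu^t\rangle|\le20\delta^{-N}r^2$. By (3.9),
$$|\langle v,d^t\rangle|\le(20\delta^{-N}r^2+2L_0r^3)\|d^t\|\le21\delta^{-N}r^2\|d^t\|.$$
On the other hand, (3.2) and (3.9) give
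$$\Big\|P(\sigma^j)-P(\sigma^i)-\sum_{t=i}^{j-1}d^t\Big\|\le2L_0r^2.$$
Combining these estimates with (3.6), we find
$$\delta^Nr^2\le21\delta^{-N}r^2\sum_{t=i}^{j-1}\|d^t\|+4L_0^2r^3.$$
Since $4L_0^2r\le\delta^N/2$, we conclude that $\sum_{t=i}^{j-1}\|d^t\|\ge\delta^{2N}/42$.

*Step 3: counting.* Starting at the first index, cut the segment into successive pieces as in Step 2. There are at most $42\delta^{-2N-1}$ complete pieces, followed by at most one incomplete piece. The diameter is therefore at most
$$4r(42\delta^{-2N-1}+1)+2r^2=O(\delta^2).$$
This is at most $\delta$, which proves $(\mathrm C_{k-1})$. □

**Theorem 3.1.** (Convergence without descent) *Let Assumption 3.1 hold, and let $\gamma>0$ be arbitrary. Suppose that $\bar y\in\mathcal S$ has a neighborhood containing no null curve. Then there is $\eta>0$, depending on the problem, $\alpha$, $\gamma$ and $\bar y$, with the following property. If a sequence satisfies (3.1) with stepsize $\gamma$ for all large $t$, the point $\bar y$ is a cluster point of $\{y^t\}$, and*
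$$\|y^{t+1}-y^t\|=O(t^{-1+\eta}),$$
*then $(x^t,y^t,z^t)\to(P(\bar y),\bar y,\bar y)$ and $\|y^t-\bar y\|=O(t^{-\eta})$.*

*Proof.* Choose $B$ centered at $\bar y$, take $m$ from Lemma 3.4, and put $\eta=1/(2m+2)$. By (3.2), $\|d^t\|\le L_0\|y^{t+1}-y^t\|$. On a block $T\le t\le2T$, both quantities are thus $O(T^{-1+\eta})$, and $\sum\|d^t\|=O(T^\eta)$.

With $\delta=T^{-2\eta}$, we have $\delta^m=T^{-1+2\eta}$. For large $T$, every consecutive part of the block that lies in $B$ is therefore a $(\delta^m,1/\delta)$-segment. Its diameter is at most $T^{-2\eta}$.

Since $\bar y$ is a cluster point, we can choose a large $T$ for which
$$\|y^T-\bar y\|+\sum_{j\ge0}(2^jT)^{-2\eta}+\sup_{t\ge T}\|y^{t+1}-y^t\|$$
is less than the radius of $B$. If $y^T,\dots,y^t\in B$, then summing over the blocks $[2^jT,2^{j+1}T]$ shows that $y^{t+1}\in B$. So the sequence never leaves $B$ after time $T$.

The same summation, started at any $t\ge T$, gives $\sup_{t'\ge t}\|y^{t'}-y^t\|=O(t^{-2\eta})$. Hence $y^t\to\bar y$ at the stated rate. Finally, $z^t-y^t\to0$ and $x^t=P(y^{t+1})$. □

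**Theorem 3.2.** (Convergence under the Li–Pong rule) *Let Assumption 3.1 hold, and consider a large-step run of Algorithm 1. Then $\{y^t\}$ is bounded and its cluster points lie in $\mathcal S$. If one of them has a neighborhood containing no null curve, then the whole sequence $\{(x^t,y^t,z^t)\}$ converges. The common limit of $y^t$ and $z^t$ is a stationary point of $F+G+H+\frac{2-\alpha}{2\gamma}\|\cdot\|^2$.*

*Proof.* By (1.2) and (3.2), the sequence $\{y^t\}$ is bounded and $d^t\to0$. Its cluster points lie in $\mathcal S$ because $\Gamma$ is closed. Now apply Theorem 3.1 and (3.3). □

## 4. Applications and Counterexamples

### 4.1. Data fitting and low-rank matrix recovery

In this subsection the objective is $F+G_0+H$, where $F$, $G_0$ and $H$ satisfy Assumption 3.1. As in [7, 8], we run Algorithm 1 with
$$G=G_0-\frac{2-\alpha}{2\gamma}\|\cdot\|^2$$
at the current stepsize. Then $f+G=F+G_0+H$. Every limit in Theorem 3.2 is thus stationary for the original objective.

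A generic linear perturbation in all coordinates makes the stationary set of a semialgebraic function finite [20]. In the next theorem only the data are perturbed, and the stationary set can remain infinite.

**Theorem 4.1.** (Almost all data) *Let*
$$F(y)=\ell_1(A_1y-b_1),\qquad H(y)=\ell_2(A_2y-b_2)+\frac\lambda2\|y\|^2,$$
*where $A_1,A_2$ are linear and $\ell_1,\ell_2$ are tame with Lipschitz continuous gradients. There is a tame set $\mathcal B$ of Lebesgue measure zero, depending only on $\ell_i$, $A_i$, $\lambda$ and $G_0$, with the following property. If $b=(b_1,b_2)\notin\mathcal B$, then every large-step run with $\gamma\lambda\ne\alpha-1$ converges. The term $\ell_2$ and its data may be absent.*

*Proof.* Write the objective as $\Phi_b(y)=\ell(Ay-b)+g(y)$, where $\ell(v_1,v_2)=\ell_1(v_1)+\ell_2(v_2)$ and $g=G_0+\frac\lambda2\|\cdot\|^2$. By Lemma 2.2, each $\Phi_b$ has finitely many stationary values. Cell decomposition gives finitely many open cells, covering the data space up to a set of lower dimension, on each of which these values are tame $C^1$ functions $c_1(b),\dots,c_J(b)$.

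Fix a cell and an index $j$. Consider the set of those $b$ for which some stationary point $y$ satisfies
$$\Phi_b(y)=c_j(b),\qquad \nabla\ell(Ay-b)\ne-\nabla c_j(b).$$
Suppose that this set has an interior point. By Lemma 2.1, we can select such a point $y(b)$ in a $C^1$ manner on some open set. Then $g(y(b))=c_j(b)-\ell(Ay(b)-b)$ is $C^1$, and
$$-A^T\nabla\ell(Ay(b)-b)\in\hat\partial g(y(b)).$$
Differentiate $c_j(b)=\Phi_b(y(b))$ along lines, using Lemma 2.2. The terms containing the derivative of $y$ cancel, and we obtain $\nabla c_j(b)=-\nabla\ell(Ay(b)-b)$. This is a contradiction.

Let $\mathcal B$ be the union of these finitely many sets and the complement of the open cells. It is tame with empty interior, so it has measure zero. For $b\notin\mathcal B$, the map $y\mapsto\nabla\ell(Ay-b)$ takes finitely many values on the stationary set. It is therefore constant along every $C^1$ curve $\sigma$ in $\mathcal S$, and
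$$\langle(P\circ\sigma)',(Q\circ\sigma)'\rangle=(\alpha-1-\gamma\lambda)\|\sigma'\|^2.$$
There are no null curves, and Theorem 3.2 applies. □

**Theorem 4.2.** (Arbitrary data) *A large-step run converges in each of the following cases.*

(i) *$H=0$, $G_0=I_D$, and some cluster point of $\{y^t\}$ minimizes $F$ over $\mathbb R^n$.*

(ii) *$F$ and $H$ are convex, and $G_0$ is the minimum of finitely many proper convex functions.*

(iii) *The stationary set of $F+G_0+H$ has dimension at most one, and $\gamma$ lies outside a finite set that depends only on the problem and $\alpha$.*

*Proof.* If $\nabla F$ and $\nabla H$ are constant along a curve $\sigma$, then the inner product in Definition 3.1 is $(\alpha-1)\|\sigma'\|^2$. Such a curve is not null.

(i) By Lemma 2.2, $F$ takes finitely many values on $\mathcal S$. By continuity, $F=\min F$ on $\mathcal S$ near the cluster point. Hence $\nabla F=0$ there.

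(ii) Write $G_0=\min_iG_i$. If $y\in\mathcal S$ and $G_0(y)=G_i(y)$, then $-\nabla F(y)-\nabla H(y)$ is a subgradient of $G_i$ at $y$. For two such points $y,\tilde y$ with the same $i$, monotonicity gives
$$\langle\nabla F(y)-\nabla F(\tilde y),y-\tilde y\rangle+\langle\nabla H(y)-\nabla H(\tilde y),y-\tilde y\rangle\le0.$$
Both gradients are cocoercive, so both differences vanish. Thus $\nabla F$ and $\nabla H$ take finitely many values on $\mathcal S$.

(iii) Up to finitely many points, the stationary set is a finite union of tame regular $C^1$ arcs $\sigma(s)$ along which $\nabla F$ and $\nabla H$ are $C^1$. For each $s$, the inner product in Definition 3.1 is a polynomial in $\gamma$ with constant term $(\alpha-1)\|\sigma'(s)\|^2>0$. Its zero set in the $(s,\gamma)$-plane therefore has dimension at most one. Only finitely many $\gamma$ can make it vanish on a subarc.

In each case, Theorem 3.2 applies. □

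**Remark 4.1.** Case (i) includes the feasibility model of [1], in which $F=\frac12\operatorname{dist}^2(\cdot,C)$, the sets $C$ and $D$ are closed and tame, and $C$ is convex. A large-step run that clusters at a point of $C\cap D$ converges to it, with no transversality assumption. Case (ii) includes sparsity constraints. When the iteration for each convex piece is nonexpansive, it can also be approached by Fejér monotonicity, as in [21].

We now turn to the model used for matrix recovery and inpainting in [8]:

$$\min_Z\ \frac12\|\mathscr P_\Omega(Z-M)\|^2+I_{\{\operatorname{rank}\le r\}}(Z)+\frac\lambda2\|Z\|^2,\qquad\lambda\ge0. \tag{4.1}$$

Here $\mathscr P_\Omega$ keeps the entries in $\Omega$ and sets the others to zero. We write $s_r(Z)$ for the $r$-th largest singular value and $\|\cdot\|_{\rm op}$ for the spectral norm.

**Corollary 4.1.** *Fix any $\Omega$, $r$ and $\lambda$. A large-step run for (4.1) converges in each of the following cases.*

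(i) *$\gamma\lambda\ne\alpha-1$, and the observed entries lie outside a fixed set of measure zero in $\mathbb R^\Omega$.*

(ii) *$\lambda=0$, and some cluster point of $\{y^t\}$ agrees with $M$ on $\Omega$.*

(iii) *Some cluster point $Z$ of $\{y^t\}$ satisfies*

$$2\gamma(1+\gamma)\,\|\mathscr P_\Omega(Z-M)+\lambda Z\|_{\rm op}<(\alpha-1-\gamma\lambda)\,s_r(Z). \tag{4.2}$$

*Proof.* Cases (i) and (ii) follow from Theorems 4.1 and 4.2(i).

In case (iii), we have $\beta:=\alpha-1-\gamma\lambda>0$. All points of $\mathcal S$ near the cluster point have rank $r$ and satisfy (4.2). Let $Z(s)$ be a $C^1$ curve of such points with $Z'\ne0$, and put $Y=\mathscr P_\Omega(Z-M)+\lambda Z$. Stationarity gives $Z^TY=0$ and $YZ^T=0$.

Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections onto the column and row spaces of $Z$. Differentiating the two identities shows that $\|\Pi_1Y'\|$ and $\|Y'\Pi_2\|$ are at most $\|Y\|_{\rm op}\|Z'\|/s_r(Z)$. Since $Z'=\Pi_1Z'+(I-\Pi_1)Z'\Pi_2$, we obtain
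$$\|\mathscr P_\Omega Z'\|^2\le\langle Y',Z'\rangle\le\frac{2\|Y\|_{\rm op}}{s_r(Z)}\|Z'\|^2.$$
By (4.2),
$$\langle(P\circ Z)',(Q\circ Z)'\rangle=\beta\|Z'\|^2-\gamma(1+\gamma-\beta)\|\mathscr P_\Omega Z'\|^2>0.$$
So there is no null curve near the cluster point. □

The condition on the data in (i) holds with probability one if the observations contain noise with a joint density. Noise-free low-rank data may lie in the exceptional set, and (ii) and (iii) address that situation. Isolation of solutions cannot replace our argument: if $\lambda=0$ and some row has fewer than $r$ observations, then no minimizer of (4.1) is isolated.

### 4.2. Two counterexamples

Both examples concern the Douglas–Rachford algorithm. Let $\alpha=2$, $H=0$ and $F=\frac12\operatorname{dist}^2(\cdot,V)$ for a subspace $V$. Then $\nabla F$ is $1$-Lipschitz. Fix any $\gamma>1$.

With respect to $V\oplus V^\perp$, we have $P=\operatorname{diag}(I,(1+\gamma)I)$ and $Q=\operatorname{diag}(I,(1-\gamma)I)$. Put $\kappa=(\gamma-1)/(\gamma+1)$ and define the indefinite form
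$$[v,\tilde v]=\langle v,PQ^{-1}\tilde v\rangle=\langle v_V,\tilde v_V\rangle-\kappa^{-1}\langle v_\perp,\tilde v_\perp\rangle.$$
Since $P+Q=2I$, we have $2\langle v,Q^{-1}v\rangle=\|v\|^2+[v,v]$.

We work with $w^t=Qy^t$, so that $x^0=PQ^{-1}w^1$. The next lemma uses convex conjugacy to construct $G$ from a prescribed iteration.

**Lemma 4.1.** *Let $K$ be a nonempty compact semialgebraic set. Let $T:K\to\mathbb R^n$ and $\Psi:K\to\mathbb R$ be continuous and semialgebraic. Suppose that, for all distinct $w,\tilde w\in K$,*

$$\Delta(w,\tilde w):=\Psi(\tilde w)-\Psi(w)-[Tw-w,\tilde w-w]+\tfrac12\langle\tilde w-w,Q^{-1}(\tilde w-w)\rangle>0. \tag{4.3}$$

*Put $d(w)=PQ^{-1}(Tw-w)$ and $\zeta(w)=Q^{-1}w+d(w)$. Then there is a semialgebraic function $G$, continuous on its compact domain $\zeta(K)$, such that $\operatorname{prox}_{\gamma G}(w)=\{\zeta(w)\}$ for $w\in K$. Consequently, $w^{t+1}=Tw^t$ whenever $w^t\in K$. Moreover,*

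$$\gamma(F+G)(\zeta(w))=-\Psi(w)-\tfrac12\langle d(w),Qd(w)\rangle. \tag{4.4}$$

*Proof.* Let $\phi(w)=\Psi(w)+\frac12\langle w,Q^{-1}w\rangle$. Then
$$\Delta(w,\tilde w)=\phi(\tilde w)-\phi(w)-\langle\zeta(w),\tilde w-w\rangle.$$
Adding $\Delta(w,\tilde w)$ and $\Delta(\tilde w,w)$ shows that $\zeta$ is injective, hence a homeomorphism onto its image. Define
$$\gamma G(\zeta(w))=\langle\zeta(w),w\rangle-\phi(w)-\tfrac12\|\zeta(w)\|^2,$$
and let $G=+\infty$ outside $\zeta(K)$. For $\tilde w\in K$,
$$\gamma G(\zeta(w))+\tfrac12\|\zeta(w)-\tilde w\|^2=\Delta(w,\tilde w)-\phi(\tilde w)+\tfrac12\|\tilde w\|^2.$$
This is minimized only at $w=\tilde w$. The recursion now follows from (3.2), and (4.4) follows from $\gamma F(z)-\frac12\|z\|^2=-\frac12\langle z,Qz\rangle$. □

Replacing $G$ by $\varrho^2G(\cdot/\varrho)$ and $x^0$ by $\varrho x^0$ multiplies all iterates by $\varrho$. We may therefore ignore the values of $c$ and $R$ in the constructions.

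**Theorem 4.3.** (The rule can fail) *Let $\gamma>1$ and $c,R>0$. There are a plane $V\subset\mathbb R^4$, a proper lower semi-continuous semialgebraic function $G$, and a nonempty open set of initial points with the following properties for the Douglas–Rachford iteration with $F=\frac12\operatorname{dist}^2(\cdot,V)$. All subproblems have unique solutions, and (1.2) holds for all $t\ge1$. The global minimizers of $F+G$ form a circle, and every point of this circle is a cluster point of $\{y^t\}$.*

*Proof.* Identify $\mathbb R^4$ with $\mathbb C^2$, and take $V=\mathbb C\times\{0\}$. Use coordinates $(q,p)\in\mathbb C^2$ given by
$$w=\tfrac1{\sqrt2}\big(q+p,\ \sqrt\kappa\,(q-p)\big),\qquad\text{so that}\qquad [w,w]=2\operatorname{Re}(\bar qp).$$
Define real variables $s,e,\mu$ by $s=|q|^2-1$ and $\bar qp=e+(1+i)\mu$. For a large constant $k\ge4$, let
$$\Psi=-\tfrac14se+\tfrac k2\mu^2,\qquad T(q,p)=(q+\nabla_p\Psi,\ p+\nabla_q\Psi).$$
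Then $[Tw-w,\cdot]$ is the differential of $\Psi$ at $w$. With $g=-\frac s4+i(\frac s4+k\mu)$, the map $T$ is

$$q^+=(1+g)q,\qquad p^+=(1+\bar g)p-\tfrac e2q. \tag{4.5}$$

Let $\mathcal O=\{|q|=1,\ p=0\}$ and $K=\{|s|\le\varepsilon,\ |p|\le\varepsilon\}$.

*Step 1: condition (4.3).* Here $\Delta$ is the Bregman divergence of the polynomial $\phi=\Psi+\frac12\langle\cdot,Q^{-1}\cdot\rangle$. At $(q,p)=(1,0)$, the Hessian of $\phi$ in a direction $v$ with coordinates $(q_1+iq_2,\ p_1+ip_2)$ is
$$\tfrac12\|v\|^2+(q_1+q_2)p_2+kp_2^2.$$
This is positive definite for large $k$. By invariance under $w\mapsto e^{i\varphi}w$, the Hessian is positive definite near all of $\mathcal O$. Hence there is $\varepsilon_1>0$ such that (4.3) holds near $\mathcal O$ whenever $0<\|\tilde w-w\|\le\varepsilon_1$.

For $w,\tilde w\in\mathcal O$, we have $\Delta=\frac14\|\tilde w-w\|^2$. By compactness, (4.3) also holds for the remaining pairs in $K$ if $\varepsilon$ is small. Let $G$ be given by Lemma 4.1.

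*Step 2: the minimizers.* By (4.5), up to cubic terms in $(s,e,\mu)$,
$$\langle d,Qd\rangle=\tfrac12|g-\tfrac e2|^2-\tfrac{1+\gamma}2|g+\tfrac e2|^2.$$
To the same order, (4.4) therefore equals
$$\tfrac1{64}\big[(2e+s)^2+(\gamma-1)(2e-s)^2+\gamma(s+4k\mu)^2\big]-\tfrac1{2k}(k\mu)^2.$$
For large $k$, this is a positive definite form in $(s,e,k\mu)$. Fix $k$ so that this and Step 1 hold, and then take $\varepsilon$ small. The minimizers of $F+G$ are exactly the points of the circle $Q^{-1}\mathcal O$.

*Step 3: the iterates.* From (4.5),
$$1+s^+=|1+g|^2(1+s),\qquad \overline{q^+}p^+=(1+\bar g)^2\,\bar qp-\tfrac e2(1+\bar g)(1+s).$$
Consider the nonempty open set
$$U=\{0<\mu<\mu_0,\ |s|<3k^2\mu^2,\ |e|<3k^2\mu^2\},$$
which lies in $K$ for small $\mu_0$. On $U$, the formulas above give
$$s^+=\tfrac s2+k^2\mu^2+O(\mu^3),\qquad e^+=\tfrac e2+4k\mu^2+O(\mu^3),\qquad \mu^+=\mu-2k\mu^2+O(\mu^3).$$
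Thus $|s^+|,|e^+|\le\frac52k^2\mu^2+O(\mu^3)$, and $T(U)\subseteq U$ for small $\mu_0$.

Moreover, $1/\mu^+=1/\mu+2k+O(\mu)$. For small $\mu_0$, every orbit with $w^1\in U$ therefore satisfies $\mu_t\le1/(kt)$ and $t\mu_t\to1/(2k)$. It approaches $\mathcal O$, and $\|w^{t+1}-w^t\|=O(1/t)$ uniformly over $U$. After scaling, (1.2) holds for all $t\ge1$. Finally,
$$\arg(q_{t+1}/q_t)=k\mu_t+O(\mu_t^2)\sim\frac1{2t}.$$
These angles tend to zero and have a divergent sum. So the orbit clusters at every point of $\mathcal O$. □

The circle in this example is a null curve, as Theorem 3.2 requires. The function $G$ depends on $\gamma$; compare Theorem 4.2(iii).

**Theorem 4.4.** (The exponent $1$ is sharp) *Let $\gamma>1$, $a\in(0,1)$ and $c,R>0$. There are a subspace $V\subset\mathbb R^8$ and a proper lower semi-continuous semialgebraic function $G$ such that, for $F=\frac12\operatorname{dist}^2(\cdot,V)$, the set $\mathcal S$ contains no null curve, but some Douglas–Rachford sequence does not converge and satisfies*
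$$\|y^{t+1}-y^t\|\le ct^{-a},\qquad \|y^t\|\le R\qquad(t\ge1).$$
*All subproblems along this sequence have unique solutions.*

*Proof.* Identify $\mathbb R^8$ with $\mathbb C^4$, and take $V=\mathbb C^3\times\{0\}$. We work in the subspace of vectors $w=(w_1,w_2,w_3,\sqrt{2\kappa}\,w_3)$ and omit the last coordinate. On this subspace,

$$[w,w]=|w_1|^2+|w_2|^2-|w_3|^2,\qquad \langle w,Q^{-1}w\rangle=|w_1|^2+|w_2|^2+\kappa|w_3|^2. \tag{4.6}$$

Choose an integer $N\ge10$ with $1-1/N\ge a$. For $\vartheta=(r,\varphi_1,\varphi_2)$, define
$$W(\vartheta)=\big(e^{i\varphi_1},\ re^{i\varphi_2},\ \chi(r)e^{i(\varphi_1+\varphi_2)}\big),\qquad \chi(r)=\frac{r(1-r^3)}{1-ir},\qquad \Psi=\frac{r^{N+1}}{N+1}.$$
For small $r_0>0$, the set $K=\{W(\vartheta):0\le r\le r_0\}$ is compact and semialgebraic.

*Step 1: the map $T$.* We set $TW(\vartheta)=W(\vartheta+h)$, where $h$ solves

$$[W(\vartheta+h)-W(\vartheta),\partial_jW(\vartheta)]=\partial_j\Psi,\qquad j=1,2,3. \tag{4.7}$$

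These equations do not involve $\varphi_1,\varphi_2$. They have the form $\mathsf G(r)h+O(\|h\|^2)=r^Ne_1$, where $e_1=(1,0,0)$ and
$$\mathsf G=\begin{pmatrix}1-|\chi'|^2&-J&-J\\-J&1-A&-A\\-J&-A&r^2-A\end{pmatrix},\qquad A=|\chi|^2,\quad J=\operatorname{Im}(\bar\chi\chi')=\frac A{1+r^2}.$$
The lower right $2\times2$ block has determinant $r^2-A(1+r^2)=2r^5-r^8$. It follows that
$$\det\mathsf G=-r^4(1+O(r)),\qquad \mathsf G^{-1}e_1=\frac{(2r^5-r^8,\ r^2J,\ J)}{\det\mathsf G}.$$

Substituting $h=r^{N-2}\xi$ turns (4.7) into
$$\xi=r^2\mathsf G^{-1}e_1+r^{N-6}\mathcal R(r,\xi),$$
where $r^2\mathsf G^{-1}e_1$ and $\mathcal R$ are analytic near $r=0$. The implicit function theorem gives an analytic solution with $h=r^N\mathsf G^{-1}e_1+O(r^{2N-8})$. Since $N\ge10$, as $r\to0$ we have

$$h_1\sim-2r^{N+1},\qquad h_2\sim-r^N,\qquad h_3\sim-r^{N-2}. \tag{4.8}$$

Equations (4.7) are rational in $r$, $h_1$ and the sines and cosines of $h_2,h_3$. Our solution is a continuous branch of isolated solutions for small $r>0$, so $T$ is semialgebraic. By (4.8), $T$ maps $K$ into itself and $\|Tw-w\|=O(r^{N-1})$. In particular, $T$ is continuous and fixes the circle $r=0$.

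*Step 2: condition (4.3).* Let $w=W(\vartheta)$ and $\tilde w=W(\tilde\vartheta)$, with corresponding angles differing by at most $\pi$. Put $\bar r=\max\{r,\tilde r\}$. The first two coordinates show that $\bar r\|\tilde\vartheta-\vartheta\|=O(\|\tilde w-w\|)$.

For this fixed $w$, the function $\Psi-[Tw-w,W(\cdot)]$ has zero gradient at $\vartheta$, by (4.7). Its Hessian is $O(\bar r^{N-1})$ between $\vartheta$ and $\tilde\vartheta$. The first three terms of (4.3) therefore sum to $O(\bar r^{N-3})\|\tilde w-w\|^2$. By (4.6), the last term dominates if $r_0$ is small. Let $G$ be given by Lemma 4.1.

*Step 3: absence of null curves.* By (4.4),
$$\gamma(F+G)(\zeta(W(\vartheta)))=-\frac{r^{N+1}}{N+1}+O(r^{2N-2}),$$
and this function is analytic in $r$. For small $r_0$, its derivative does not vanish on $(0,r_0)$. By Lemma 2.2, the set $\mathcal S$ is contained in the images under $\zeta$ of the circle $r=0$ and the torus $r=r_0$.

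For a curve $\sigma$, the inner product in Definition 3.1 is $[Q\sigma',Q\sigma']$. It is positive on the circle, which lies in $V$. On the torus, $Q\zeta(w)=w+P(Tw-w)$. The angular derivatives of the second term are $O(r_0^{N-1})$, since changing the angles only rotates the coordinates of $Tw-w$. So the form on the torus differs by $O(r_0^{N-1})$ from the lower right block of $\mathsf G(r_0)$. That block is positive definite, with smallest eigenvalue asymptotic to $2r_0^5$. Hence the form is positive definite for small $r_0$, and $\mathcal S$ contains no null curve.

*Step 4: the iterates.* Start at a point of $K$ with $r>0$. By (4.8), $r_t^{-N}\sim2Nt$. Thus $\|w^{t+1}-w^t\|=O(t^{-1+1/N})$, and scaling gives the stated bounds. The increments of $\varphi_1$ are asymptotic to $-1/(2Nt)$. So the first coordinate of $w^t$ clusters at every point of the unit circle. □

## 5. Conclusions

For tame problems in $\mathbb R^n$, a run of the parameterized three-operator splitting algorithm that keeps a large stepsize under the Li–Pong rule converges, unless null curves accumulate at all of its cluster points. For data-fitting problems such as (4.1), null curves are absent for almost all data whenever $\gamma\lambda\ne\alpha-1$. The exception cannot be dropped in general, and the threshold $c/t$ in the criterion cannot be replaced by a slower power. These results do not predict whether the stepsize will stay large, and they do not assert that the limit is a minimizer. We do not know whether the rule can fail for (4.1) itself with exceptional data.
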